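# Quasi-stationarity in polynomial time for embedded quantum systems with random quasi-local interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a small system embedded in a periodic lattice of $n=L^D$ spins $1/2$. The Hamiltonian is an arbitrary finite-range one with bounded couplings, plus a random interaction of fixed but arbitrarily small local strength. This interaction contains all multi-spin couplings, with amplitudes decaying as a power $\alpha\ge 2D+7$ of the distances between spins. We prove that, for every product initial state, the fast fluctuations of the reduced density matrix die out in a time polynomial in $n$. For large $n$ and each time $t$, the reduced state of a typical sample is close to its own time average over a window of any length $\Delta\ll t^{1-\gamma}/L^\alpha$, where $\gamma=(2D+6)/\alpha$. No spectral assumption is needed, and translation invariant Hamiltonians are also covered. For $\alpha\ge4D+12$ and most states of any product basis, we deduce that a long plateau is reached in polynomial time at any fixed accuracy. These results follow from a general inequality, which also applies to very weak few-body interactions. We do not show that the slowly varying state is thermal, or that it equals the infinite-time average.

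---

An interacting system that has been disturbed soon stops oscillating. Quantum theory explains why this happens eventually: if the energy gaps of the Hamiltonian are all distinct and many levels are populated, a small subsystem spends most of its time near a fixed state [1,2]. The argument says little about how long one must wait. Its finite-time form [3] involves the spacings between exponentially many gaps, and in general gives times exponential in the number of particles. The thermalisation theorems for lattice systems that build on it [4,5] have the same limitation.

Shorter times are known for free particles [6] and for Hamiltonians with a uniformly random eigenbasis [7]. They are also known under hypotheses on gaps and matrix elements [8] or on correlation functions [9], which are hard to verify for an interacting system.

Ithier and Benaych-Georges [10] proposed to keep the system, the environment and the initial state arbitrary, and to randomise only the interaction. For random matrix interactions of strength $\sigma_w$, they bounded the variance of the reduced density matrix by $4\sigma_w^2t^2/\dim\mathcal H_e$. Their simulations show a stationary state decorated by a small, sample-dependent "speckle". They remarked that the growth of their bound with time has no evident physical cause, and they asked about interactions that couple only a few particles at once. Later relaxation theories [11,12] still take the entries of the interaction to be independent in the many-body Hilbert space.

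Here we keep the standpoint of Ref. [10], but the random quantities are coupling constants between spins. We bound the speckle by an expression that *improves* with time and becomes small after a polynomial time. In the language of smoothed analysis [13], persistent oscillations are removed from every finite-range Hamiltonian by a small random perturbation. To our knowledge, no polynomial bound of this kind was known for generic interacting lattice Hamiltonians.

***Model.***— We take $n$ spins $1/2$ and set $\hbar=1$. A subset $S$ of the spins is the system, of dimension $d_s=2^{|S|}$, and the others form the environment. We expand the Hamiltonian in the Pauli strings $P$ other than the identity:
$$H=H_0+W=\sum_P h_PP .$$
Here $H_0$ is deterministic and $W$ is random. We write $|P|$ for the number of spins on which $P$ acts, and $P\ni j$ if spin $j$ is one of them. Used as an index, $PQ$ means the string proportional to the product of $P$ and $Q$.

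The initial state $\varrho(0)$ may be pure or mixed, but does not depend on $W$. With $\varrho_s(t)=\operatorname{Tr}_e\,e^{-itH}\varrho(0)e^{itH}$, we measure the speckle by
$$\mathcal S(t,\Delta)=\mathbb E\,\big\|\varrho_s(t)-\bar\varrho_s(t)\big\|_2^2,\qquad \bar\varrho_s(t)=\frac1\Delta\int_t^{t+\Delta}\varrho_s(u)\,du. \tag{1}$$
Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\|\cdot\|$ will be the operator norm. Both terms in Eq. (1) refer to the same sample. Oscillations that merely cancel between samples therefore do not make $\mathcal S$ small.

Our general assumption is that the $h_P$ are independent and bounded, $|h_P|\le a_P$. We put $\Lambda=\sum_Pa_P$, so that $\|H\|\le\Lambda$. Each coupling is given a *width* $b_P\ge0$: if $b_P>0$, then $h_P$ has a density of total variation at most $1/b_P$. A coupling uniform on an interval of length $2b$ has width $b$, and a deterministic one has width $0$.

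We also allow a symmetry. Given a group of permutations of the spins, $h_P$, $a_P$ and $b_P$ may be constant on its orbits, with independence between different orbits.

We apply this to two ensembles, in which the $g_P$ are uniform on $[-1,1]$.

*Lattice ensemble.* The spins occupy a periodic $D$-dimensional cube of side $L\ge2$, with the sup-norm distance. Give an edge of length $r$, between any two sites, the weight $(1+r)^{-\alpha}$. Give a tree the product of the weights of its edges. Let $w(P)$ be the largest weight of a tree whose vertices include all the sites of $P$. Thus $w=1$ for one spin, $w=(1+r)^{-\alpha}$ for two spins at distance $r$, and $w(P)\le2^{-\alpha(|P|-1)}$ in general. We take
$$W=\lambda\sum_Pw(P)\,g_P\,P,\qquad\lambda>0. \tag{2}$$
The only condition on $H_0$ is that its coefficients be at most $Kw(P)$ in modulus, for some $K\ge1$. Every finite-range Hamiltonian with bounded couplings satisfies this, for any $\alpha$, with $K$ independent of $L$. In the *disordered* version the $g_P$ are independent. In the *clean* version $H_0$ is translation invariant, and one $g_P$ is drawn for each class of translates.

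*Few-body ensemble.* There is no geometry, $H_0$ is any Hamiltonian made of strings with $|P|\le k$, and
$$W=\varepsilon\sum_{|P|\le2k}g_PP \tag{3}$$
with independent $g_P$. We write $\Gamma$ for $\varepsilon$ times the number of terms, so that $\|W\|\le\Gamma$. For $k=1$ these are spins in arbitrary fields with a random two-body interaction.

***Integration by parts.***— If $h$ has width $b>0$ and $f$ is smooth, then
$$|\mathbb E f'(h)|\le b^{-1}\sup|f| . \tag{4}$$
The Poincaré inequality used in Ref. [10] needs a small gradient, and so it degrades as the dynamics becomes sensitive to the couplings. Equation (4) profits from this sensitivity. If the derivative of a bounded function equals $t$ times some quantity, the average of that quantity is $O(1/t)$.

For a general variation of $H$, the derivative of $e^{-itH}$ cannot be computed. It can for the variations $H$ and $H^2$, which leave the eigenvectors unchanged. Consider two transitions, between energies $x,y$ and between energies $x',y'$. These variations shift their relative phase in proportion to
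$$x-y-x'+y'\qquad\text{and}\qquad x^2-y^2-x'^2+y'^2 .$$
If $x\ne y$, both vanish only when $(x,y)=(x',y')$. Two variations can therefore replace the hypothesis of distinct gaps.

The variation $H^2$ changes the coupling $PQ$ by $\pm h_Ph_Q$ whenever $P$ and $Q$ commute. We can apply Eq. (4) to it only if that coupling is random on the scale $1/t$. The part that is not is measured by
$$\kappa(t)=\Lambda\sum_Pa_P\theta_P+\sum_{P\ne Q}a_Pa_Q\,\theta_{PQ},\qquad \theta_P=\min\Big(1,\frac1{t\,b_P}\Big). \tag{5}$$

Integration by parts along a dilation of the couplings is a known device in Wegner estimates [14]. Dephasing by a nonlinear spectrum is familiar from the collapse of Rabi oscillations [15]. What we add is that a generic interaction already contains the nonlinear direction $H^2$, at polynomial cost.

***Main result.***— Let $\mu$ be the distribution of the energy $H$ in the initial state, and let
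$$q(\tau)=\mathbb E\,\sup_{E}\,\mu\big([E,E+1/\tau]\big).$$
This is small when the state is spread over many energy windows of width $1/\tau$. It plays the role of the inverse effective dimension of Refs. [1,2], but individual levels need not be resolved.

**Theorem 1.** *There is a universal constant $C$ such that, under the general assumption, for every initial state, every $S$, and all $0<\Delta\le t$ and $1/\Lambda\le\tau\le t$,*
$$\mathcal S(t,\Delta)\le C\,d_s\Big[q(\tau)+\Delta\tau\Big(\kappa(t)+\frac{\tau\Lambda^2}{t}\Big)\Big]. \tag{6}$$

The proof is in Supp. Mat. Secs. 1 and 2. It gives the same bound, without $d_s$, for any fixed observable of norm one, local or not. In Secs. 3 and 4 we estimate $q$ and $\kappa$ for the lattice ensemble, with the following outcome.

**Theorem 2.** *Consider the lattice ensemble with $\alpha\ge2D+7$, and let $\gamma=(2D+6)/\alpha$. Let the initial state be any product of single-spin states, or any mixture of such products. Then for all $t\ge1$ and $0<\Delta\le t$,*
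$$\mathcal S(t,\Delta)\le C\,d_s\Big[\delta_n+\frac{\Delta\,L^\alpha}{t^{1-\gamma}}\Big], \tag{7}$$
*where $C$ depends only on $K$ and $\lambda$. In the disordered version $\delta_n=n^{-1/2}\log n$. In the clean version $\delta_n=(n^{-1/2}\log n)^{1/3}$.*

Oscillations faster than $1/\Delta$ have thus disappeared by the time $(\Delta L^\alpha\sqrt n)^{1/(1-\gamma)}$, and the same bound holds at each later time. The exponent $\gamma$ is small for rapidly decaying interactions. Up to a polynomial factor in $n$, the only motion that can then remain at time $t$ has a time scale almost as long as $t$ itself.

For most initial states in a product basis, even this motion stops over long intervals (Sec. 5).

**Corollary 1.** *In Theorem 2, let $\alpha\ge4D+12$. Draw the initial state uniformly, independently of $W$, from an orthonormal basis of product states. For all integers $M,p\ge1$ there is a non-random time $T\in[n,n^c]$, with $c$ depending only on $M,p,\alpha,D$, such that for every $t\in[T,T^p]$*
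$$\mathbb E\,\Big\|\varrho_s(t)-\frac1T\int_0^T\varrho_s(u)\,du\Big\|_2^2\le C\,d_s\Big(\delta_n+\frac1M\Big). \tag{8}$$
*Here $\mathbb E$ includes the choice of the initial state, and $C$ depends only on $K$ and $\lambda$.*

For strictly few-body interactions, the window is limited by the strength of $W$ (Sec. 4).

**Corollary 2.** *In the few-body ensemble, for every initial state and all $t\ge\Lambda/(\varepsilon\Gamma)$, $0<\Delta\le t$ and $1/\Lambda\le\tau\le1/\varepsilon$,*
$$\mathcal S(t,\Delta)\le C\,d_s\big[q(\tau)+\Delta\tau\Lambda\Gamma\big], \tag{9}$$
*with $C$ universal. If $H_0=H_s+H_e$, the matrix element of $\bar\varrho_s(t)$ between eigenstates of $H_s$ whose energies differ by $\Omega\ne0$ is at most $2(\Gamma+1/\Delta)/|\Omega|$ in modulus.*

When $\Lambda$, $\Delta$ and $\tau$ are polynomial in $n$, an inverse polynomial $\varepsilon$ makes the last term of Eq. (9) small, and the waiting time is polynomial. Any $k$-body environment then decoheres the system in its energy basis, provided that $q(\tau)$ is small.

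***Possible experimental test.***— Arrays of Rydberg atoms are prepared in product states and can oscillate for a long time [16], so they are a natural place to measure the speckle (1). Our exponents are not optimised, however, and Eq. (7) should be read only as an upper bound on the damping time.

The mechanism is easier to isolate with programmable two-spin couplings, as in trapped ions. One would let spins precess in fixed fields, add the interaction (3) with $k=1$, and subtract from the signal of one spin its running average, separately for each sample. For an environment polarised transversally to the fields, Sec. 3 gives $q(1)=O(n^{-1/2}\log n)$, and damping is predicted at sufficiently weak coupling. For an environment in its ground state, $q(1)$ is of order one and the bound requires no damping.

***Discussion and Summary.***— Neither $q$ nor the second sum in Eq. (5) can be dropped. A single spin in a random field has $\kappa(t)\to0$ but precesses forever, and there $q\ge1/2$. Many non-interacting spins in independent random fields also precess forever. For them $q$ is small and the first sum in Eq. (5) decays, but the couplings $PQ$ between different spins are not random.

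Several things are not proved here.

- We do not bound the time needed to reach the infinite-time average. A nearly conserved quantity may relax very slowly, and Eq. (7) allows this.
- We do not show that $\bar\varrho_s$ is thermal, or that it is the same for all samples.
- Theorem 2 does not cover a strictly finite-range $W$, because $H^2$ couples distant regions.
- The bounds hold at each given time, and hence at most times of any interval for most samples. They cannot hold at all times at once in a single sample, because of recurrences.

On the other hand, the proof never has to decide whether the system is chaotic, glassy or localised. Damping is expected in a many-body localised phase too [17], and Eq. (7) treats all these cases together.

Reference [10] suggested that averaging over the interaction could take the place of averaging over time. We have made this precise for the fluctuations of an embedded spin system. The classical argument removes the interference between different transitions by an average over extremely long times. An average over the couplings removes it at a single, polynomially large time, and this forces individual samples to be quasi-stationary.

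---

# Supplementary Material

We first prove the general bound (6), and then estimate the two quantities $q$ and $\kappa$ that enter it. We write $X(t)=e^{itH}Xe^{-itH}$. In Secs. 1 and 2, all constants are universal.

### 1. Integration by parts along $H$ and $H^2$

For a smooth complex function $\Phi$ of a Hermitian matrix, let
$$\partial_V\Phi(H)=\frac{d}{d\xi}\Phi(H+\xi V)\Big|_{\xi=0}.$$
We write $\mathcal D_1$ and $\mathcal D_2$ for the derivatives in the directions $V=H$ and $V=H^2$.

**Lemma 1.** *Suppose that $|\Phi|\le M$ and $|\partial_P\Phi|\le Mt$ for all $P$, whenever $\|H\|\le\Lambda$. Then*
$$|\mathbb E\,\mathcal D_1\Phi|\le2Mt\sum_Pa_P\theta_P .$$
*If $\Phi$ is also unchanged when a multiple of the identity is added to $H$, then*
$$|\mathbb E\,\mathcal D_2\Phi|\le3Mt\sum_{P\ne Q}a_Pa_Q\theta_{PQ}.$$

*Proof.* Let $\tilde P$ be the average of the strings in the orbit of $P$. Without symmetry, $\tilde P=P$. The derivative with respect to the common coupling of this orbit is $\partial_{\tilde P}$ times the size of the orbit. If $b_P>0$, we condition on the other orbits and use Eq. (4) to get
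$$|\mathbb E\,\partial_{\tilde P}f|\le b_P^{-1}\sup|f| , \tag{S1}$$
where the supremum is over the allowed couplings. Also $b_P\le a_P$, because a density supported in $[-a_P,a_P]$ has total variation at least $1/a_P$.

In $H^2=\sum_{P,Q}h_Ph_Q\,PQ$, the terms $P=Q$ are multiples of the identity and the anticommuting pairs cancel. For a commuting pair $P\ne Q$, the product is $\pm U$ with $U$ a Pauli string. Since $H^2$ is invariant under the symmetry group, we may replace each $U$ by $\tilde U$. Hence $\mathcal D_2\Phi$ is the sum, over commuting pairs $P\ne Q$, of
$$\pm\,h_Ph_Q\,\partial_{\tilde U}\Phi .$$
Each term is at most $Mt\,a_Pa_Q$ in modulus. If $b_U>0$, we can also write
$$h_Ph_Q\,\partial_{\tilde U}\Phi=\partial_{\tilde U}(h_Ph_Q\Phi)-\Phi\,\partial_{\tilde U}(h_Ph_Q).$$
The derivative $\partial_{\tilde U}h_P$ vanishes unless $P$ is in the orbit of $U$. In that case it is at most $1\le a_P/b_U$. The same holds for $Q$. By (S1), the expectation of the term is therefore at most $3Ma_Pa_Q/b_U$. Taking the better of the two bounds for each pair proves the second claim.

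The first claim follows in the same way from $\mathcal D_1\Phi=\sum_Ph_P\,\partial_{\tilde P}\Phi$. ∎

### 2. Upper bound on the speckle

We may assume that the initial state is a unit vector $\psi$. Indeed, a mixed state can be purified with an ancilla on which nothing acts, and this does not change $\mu$.

Fix an operator $A$ with $\|A\|\le1$, and define
$$Y=A-\frac1\Delta\int_0^\Delta A(u)\,du,\qquad B=-\int_0^\Delta\Big(1-\frac u\Delta\Big)A(u)\,du .$$
Then $\|Y\|\le2$ and $\|B\|\le\Delta/2$, and an integration by parts in $u$ gives $Y=i[H,B]$. Set
$$R(v)=\big|\langle\psi|Y(t)\,e^{-ivH}|\psi\rangle\big|^2 .$$
The value $R(0)$ is the squared difference between $\langle\psi|A(t)|\psi\rangle$ and its average over $[t,t+\Delta]$. We show that $\mathbb ER(v)$ hardly depends on $v$, and that its average over $v\in[0,\tau]$ is small.

*A formula for $R'$.* Let $\Pi_x$ be the spectral projector of $H$ at the eigenvalue $x$. For a polynomial $m(x,y,x',y')$ and $0\le v\le\tau$, put
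$$F[m]=\sum_{x,y,x',y'}m\;e^{it(x-y-x'+y')}\,e^{-iv(y-y')}\,\langle\psi|\Pi_xB\Pi_y|\psi\rangle\,\overline{\langle\psi|\Pi_{x'}Y\Pi_{y'}|\psi\rangle}.$$
Since $\Pi_xY\Pi_y=i(x-y)\Pi_xB\Pi_y$, we have
$$R(v)=F[i(x-y)],\qquad R'(v)=F[(x-y)(y-y')]. \tag{S2}$$
For a monomial,
$$F[x^ay^bx'^cy'^d]=\langle\psi|H^aB(t)H^be^{-ivH}|\psi\rangle\;\overline{\langle\psi|H^cY(t)H^de^{-ivH}|\psi\rangle}. \tag{S3}$$
This is a smooth function of $H$, bounded by $\Delta\Lambda^{a+b+c+d}$.

From now on let $m=x-y+x'+y'$. The key identity, checked by expanding, is
$$(x^2-y^2-x'^2+y'^2)-m\,(x-y-x'+y')=2(x-y)(y-y'). \tag{S4}$$

We compute $\mathcal D_2F[1]-\mathcal D_1F[m]$ from (S3), using $\mathcal D_pe^{iuH}=iuH^pe^{iuH}$. There are four kinds of terms.

(a) The derivative acts on the factors $e^{\pm itH}$. By (S2) and (S4), these terms add up to exactly $2itR'(v)$.

(b) It acts on $B$ or $Y$. We have $\mathcal D_1A(u)=uA'(u)$, so integrating by parts in $u$ gives
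$$\mathcal D_1B=\int_0^\Delta\Big(1-\frac{2u}\Delta\Big)A(u)\,du,\qquad \mathcal D_1Y=\frac1\Delta\int_0^\Delta A(u)\,du-A(\Delta).$$
These have norms at most $\Delta/2$ and $2$. Moreover, $\mathcal D_2A(u)=iu[H^2,A(u)]$ is the anticommutator of $H$ with $\mathcal D_1A(u)$. Hence $\|\mathcal D_2B\|\le\Lambda\Delta$ and $\|\mathcal D_2Y\|\le4\Lambda$. These terms are $O(\Delta\Lambda)$.

(c) It acts on the factor $H$ that represents $m$. This gives $-F[m]=O(\Delta\Lambda)$.

(d) It acts on $e^{-ivH}$. This gives $v$ times $F$ of a fixed homogeneous quadratic polynomial, which is $O(\tau\Delta\Lambda^2)$.

As $\tau\Lambda\ge1$, we obtain
$$2it\,R'(v)=\mathcal D_2F[1]-\mathcal D_1F[m]+O(\tau\Delta\Lambda^2). \tag{S5}$$

*Averaging over the couplings.* Duhamel's formula gives $\|\partial_Pe^{iuH}\|\le|u|$, and therefore $\|\partial_PB\|\le\Delta^2$ and $\|\partial_PY\|\le\Delta$. Since $\Delta,v\le t$ and $t\Lambda\ge1$, formula (S3) shows that $F[1]$ satisfies the hypothesis of Lemma 1 with $M=C\Delta$, and $F[m]$ with $M=C\Delta\Lambda$. Adding a constant to $H$ does not change $F[1]$, because the phases of its two factors cancel. Lemma 1 and (S5) now give
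$$|\mathbb E R'(v)|\le C\Delta\Big(\kappa(t)+\frac{\tau\Lambda^2}t\Big),\qquad0\le v\le\tau. \tag{S6}$$

*Averaging over $v$.* This step is a standard estimate [18], which we reprove. Write $R(v)=|\sum_yc_ye^{-ivy}|^2$ with $c_y=\langle\psi|Y(t)\Pi_y|\psi\rangle$. Put $p_y=\|\Pi_y\psi\|^2$ and $f_y=\|\Pi_yY(t)^\dagger\psi\|^2$. Then $\sum_yf_y\le4$ and
$$|c_yc_{y'}|\le\tfrac12(f_yp_{y'}+f_{y'}p_y).$$
It follows that
$$\frac1\tau\int_0^\tau R\,dv\le\frac e\tau\int_{\mathbb R}e^{-|v|/\tau}R\,dv\le2e\sum_{y,y'}\frac{f_y\,p_{y'}}{1+\tau^2(y-y')^2}\le C\sup_E\mu([E,E+1/\tau]).$$
In the last step we split the sum over $y'$ into intervals of length $1/\tau$.

Together with (S6), this gives
$$\mathbb ER(0)\le\frac1\tau\int_0^\tau\mathbb ER(v)\,dv+\tau\sup_{v\le\tau}|\mathbb ER'(v)|\le C\Big[q(\tau)+\Delta\tau\Big(\kappa(t)+\frac{\tau\Lambda^2}t\Big)\Big].$$
Finally, $\|\varrho_s(t)-\bar\varrho_s(t)\|_2^2$ equals $1/d_s$ times the sum of $R(0)$ over the $d_s^2$ Pauli strings $A$ on $S$. This proves Theorem 1. ∎

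### 3. Energy spread of product states

For finite-range Hamiltonians, bounds of the following type are known from a Berry–Esseen theorem [19]. We give a direct proof that allows for the tails in Eq. (2).

Let $\psi=\bigotimes_j\psi_j$, and let $\pi_j$ project spin $j$ onto the state $\psi_j^\perp$ orthogonal to $\psi_j$. The average rate at which $H$ flips spins is $\beta$, defined by
$$\beta^2=\frac1n\sum_j\|\pi_jH\psi\|^2 .$$

**Lemma 2.** *Suppose that $n\ge2$, $\beta>0$, and $\sum_{P\ni j}|P|\,|h_P|\le J$ for all $j$, with $J\ge1$. Then, with $C$ universal,*
$$\sup_E\mu([E,E+1])\le C\,\frac{J^3}{\beta^3}\,\frac{\log n}{\sqrt n}.$$

*Proof.* Let $H_j$ be the sum of the terms of $H$ that act on spin $j$. Then $\pi_jH\psi=\pi_jH_j\psi$, so $\beta\le J$. Let $N=\sum_j\pi_j$ be the number of flipped spins. We estimate its mean and variance at times
$$0<v\le v_0=\frac{\beta}{2J^2}\le\frac1{2J}.$$

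*Mean.* We have $\|[P,\pi_j]\|\le1$, and this commutator acts only on the sites of $P$. Therefore
$$\|[H,[H,\pi_j]]\|\le\sum_{P\ni j}|h_P|\,2|P|J\le2J^2 .$$
Taylor's formula gives $\|\pi_j(v)\psi\|\ge v\|\pi_jH\psi\|-J^2v^2$. By the triangle inequality in $\ell^2$,
$$\langle\psi|N(v)|\psi\rangle=\sum_j\|\pi_j(v)\psi\|^2\ge n(\beta v-J^2v^2)^2\ge\frac{n\beta^2v^2}4 .$$

*Variance.* We use the Lieb–Robinson argument [20]. If $O$ acts on spin $j$ alone, then
$$\frac d{dv}[O,N(v)]=i\big[H-H_j,[O,N(v)]\big]+i\big[O,[H_j,N(v)]\big].$$
The first term generates a unitary conjugation, so
$$\|[O,N(v)]\|\le\|[O,N]\|+\int_0^v\big\|[O,[H_j,N(u)]]\big\|\,du. \tag{S7}$$
Let $\ell(u)$ be the largest norm of the commutator of $N(u)$ with a one-spin Pauli matrix. Then $\ell(0)\le1$, and the Leibniz rule gives $\|[H_j,N(u)]\|\le J\ell(u)$. By (S7) and Grönwall's inequality, $\ell(v)\le e^{2Jv}\le e$.

Now take $O=\pi_j$, which commutes with $N$ and satisfies $\|[\pi_j,X]\|\le\|X\|$ for all $X$. Then (S7) gives $\|[\pi_j,N(v)]\|\le eJv$. Since $1-|\psi\rangle\langle\psi|\le N$ and $\pi_j\psi=0$, the variance of $N(v)$ in $\psi$ is at most
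$$\sum_j\|\pi_jN(v)\psi\|^2=\sum_j\|[\pi_j,N(v)]\psi\|^2\le n(eJv)^2 .$$

*Conclusion.* Let $\phi(v)=\langle\psi|e^{-ivH}|\psi\rangle$, and let $\bar N$ be the mean estimated above. As $N\psi=0$,
$$\bar N\,|\phi(v)|=\big|\langle\psi|(N-\bar N)e^{-ivH}|\psi\rangle\big|\le eJv\sqrt n .$$
Hence $|\phi(v)|\le\min\big(1,\,4eJ/(\beta^2v\sqrt n)\big)$.

The Fejér kernel gives
$$\frac1{v_0}\int_{-v_0}^{v_0}\Big(1-\frac{|v|}{v_0}\Big)e^{ivE}\phi(v)\,dv=\int\Big(\frac{\sin(v_0(y-E)/2)}{v_0(y-E)/2}\Big)^2\mu(dy).$$
Since $v_0\le1$, the right side is at least $\frac12\mu([E,E+1])$. Inserting the bound on $|\phi|$ in the left side proves the lemma. ∎

### 4. Estimates of $\kappa$ and $q$ for the two ensembles

**Lattice ensemble.** Put $K'=K+\lambda$. We can take $a_P=K'w(P)$ and $b_P=\lambda w(P)$. We need two properties of the weights.

The first is summability:
$$\sum_{P\ni j}w(P)^\gamma\le8. \tag{S8}$$
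There are at most $(2r+1)^D\le(1+r)^{2D}$ sites at distance $r$ from a given site, and $\alpha\gamma=2D+6$. So the $\gamma$-th powers of the weights of the edges leaving a site add up to at most
$$\zeta=\sum_{r\ge1}(1+r)^{-6}<\frac1{32}.$$
A tree with $\nu$ edges containing $j$ is specified by one of at most $4^\nu$ rooted plane trees, together with a displacement for each edge. Its vertices carry at most $4^{\nu+1}$ Pauli strings. The sum in (S8) is therefore at most $4\sum_{\nu\ge0}(16\zeta)^\nu\le8$.

Since $\alpha(1-\gamma)\ge1$, we have $|P|\,w(P)^{1-\gamma}\le|P|\,2^{1-|P|}\le1$. Hence (S8) also gives
$$\sum_{P\ni j}|P|\,a_P\le8K',\qquad1\le\Lambda\le8K'n. \tag{S9}$$

The second property is approximate stability under products:
$$w(PQ)\ge L^{-\alpha}\,w(P)\,w(Q)\qquad(P\ne Q). \tag{S10}$$
Take optimal trees for $P$ and $Q$. If they have no common vertex, join them by one edge, whose weight is at least $L^{-\alpha}$. The resulting graph is connected and contains all the sites of $PQ$. Passing to a spanning tree can only increase the product of the edge weights, which proves (S10).

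*The bound on $\kappa$.* We use $\min(1,z)\le z^{1-\gamma}$. By (S10) and (S8),
$$\sum_{P\ne Q}a_Pa_Q\theta_{PQ}\le K'^2\Big(\frac{L^\alpha}{\lambda t}\Big)^{1-\gamma}\Big(\sum_Pw(P)^\gamma\Big)^2\le64K'^2n^2\Big(\frac{L^\alpha}{\lambda t}\Big)^{1-\gamma}.$$
The first term of Eq. (5) obeys the same bound, by (S8) and (S9). As $n^2L^{\alpha(1-\gamma)}=L^{\alpha-6}$, we find for $t\ge1$
$$\kappa(t)+\frac{\Lambda^2}t\le\frac{C\,L^\alpha}{t^{1-\gamma}}, \tag{S11}$$
with $C$ depending only on $K$ and $\lambda$.

*The bound on $q$.* Let $\psi$ be a pure product state. By (S9), Lemma 2 applies with $J=8K'$, and it remains to bound $\beta$ from below.

Let $\psi^{(j)}$ be $\psi$ with $\psi_j$ replaced by $\psi_j^\perp$, and put $z_j=\langle\psi^{(j)}|H|\psi\rangle$. Then $\|\pi_jH\psi\|\ge|z_j|$. Among the one-spin terms of $H$, only those at site $j$ contribute to $z_j$.

The squared moduli of the three numbers $\langle\psi_j^\perp|\sigma^a|\psi_j\rangle$ add up to $2$. So one of the couplings at site $j$ enters $z_j$ with a coefficient of modulus at least $\sqrt{2/3}$. Its density is at most $1/(2\lambda)$. Hence, even conditionally on all couplings with $|P|\ge2$,
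$$\mathbb P(|z_j|\le\eta)\le\sqrt{3/2}\;\eta/\lambda\qquad(\eta>0). \tag{S12}$$

In the disordered version, the $z_j$ are independent under this conditioning. Each exceeds $\lambda/3$ in modulus with probability at least $0.59$. By Hoeffding's inequality, at least half of them do so, except with probability exponentially small in $n$. In that case $\beta\ge\lambda/5$. Lemma 2 gives $q(1)\le Cn^{-1/2}\log n$.

In the clean version, $\beta\le\eta$ implies that $|z_j|\le2\eta$ for at least three quarters of the sites. By (S12) and Markov's inequality, $\mathbb P(\beta\le\eta)\le4\eta/\lambda$. With $r_n=CJ^3n^{-1/2}\log n$, Lemma 2 gives
$$q(1)\le\mathbb E\min\Big(1,\frac{r_n}{\beta^3}\Big)\le\int_0^1\frac4\lambda\Big(\frac{r_n}u\Big)^{1/3}du=\frac6\lambda\,r_n^{1/3}.$$

In both versions $q(1)\le C\delta_n$. Theorem 1 with $\tau=1$ and (S11) now yield Eq. (7) for pure product states. Mixtures follow because $\mathcal S$ is a convex function of the initial state. This proves Theorem 2. ∎

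**Few-body ensemble.** Let $h_P^0$ be the coefficients of $H_0$. Take $a_P=|h^0_P|+\varepsilon$ and $b_P=\varepsilon$ for $|P|\le2k$, and $a_P=b_P=0$ otherwise.

The first term of Eq. (5) is at most $\Lambda^2/(\varepsilon t)$. In the second, a product of two strings of $H_0$ acts on at most $2k$ spins, so the terms $|h_P^0h_Q^0|$ contribute at most $\Lambda^2/(\varepsilon t)$. The remaining terms contribute at most $\Lambda^2-(\Lambda-\Gamma)^2\le2\Lambda\Gamma$. Thus
$$\kappa(t)\le\frac{2\Lambda^2}{\varepsilon t}+2\Lambda\Gamma .$$
For $t\ge\Lambda/(\varepsilon\Gamma)$ and $\tau\le1/\varepsilon$, we have $\tau\le t$ and $\kappa(t)+\tau\Lambda^2/t\le5\Lambda\Gamma$. Theorem 1 then gives Eq. (9).

For the last statement of Corollary 2, let $A$ be the transition operator between the two eigenstates of $H_s$, so that $[H_0,A]=\pm\Omega A$. Then $\|A'(u)\mp i\Omega A(u)\|\le2\Gamma$. Averaging over $u\in[t,t+\Delta]$ gives
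$$|\Omega|\,\big|\operatorname{Tr}(\bar\varrho_s(t)A)\big|\le\frac2\Delta+2\Gamma .$$
This proves Corollary 2. ∎

### 5. Existence of a plateau

We combine Theorem 2 with a pigeonhole argument of the kind used in quantitative mean ergodic theorems [21]. Define
$$T_1=(nL^\alpha)^4,\qquad T_{l+1}=T_l^{8(p+1)}\qquad(1\le l<M).$$
All these times are at most $n^c$, with $c$ depending only on $M,p,\alpha,D$. The frequency bands
$$I_l=\{\omega:\ T_l^{-p-1}<|\omega|\le T_l^{-1/8}\}$$
are disjoint.

For a Pauli string $A$ on $S$, let $\nu_A$ be the probability measure that places the mass $2^{-n}\operatorname{Tr}(\Pi_xA\Pi_yA)$ at $\omega=x-y$, for each pair of eigenvalues. By disjointness, there is an $l\le M$ for which the average of $\mathbb E\,\nu_A(I_l)$ over the $d_s^2$ strings $A$ is at most $1/M$. Take $T=T_l$ and $\Delta=T^{1/4}$, and let $t\in[T,T^p]$.

Since $\gamma\le1/2$, we have $\Delta L^\alpha/t^{1-\gamma}\le L^\alpha T^{-1/4}\le1/n$. Theorem 2 therefore gives $\mathcal S(t,\Delta)\le Cd_s\delta_n$ for each state of the basis.

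It remains to compare the average over $[t,t+\Delta]$ with the average over $[0,T]$. For the observable $A$, their difference is the expectation value of
$$Z=\sum_{x,y}\chi(x-y)\,\Pi_xA\Pi_y,\qquad \chi(\omega)=\frac1\Delta\int_t^{t+\Delta}e^{iu\omega}du-\frac1T\int_0^Te^{iu\omega}du .$$
The multiplier satisfies
$$|\chi(\omega)|\le\min\Big(2,\ \frac4{\Delta|\omega|},\ 2T^p|\omega|\Big),$$
so $|\chi|\le4T^{-1/8}$ outside $I_l$. For any orthonormal basis,
$$2^{-n}\sum_\psi|\langle\psi|Z|\psi\rangle|^2\le2^{-n}\operatorname{Tr}Z^\dagger Z=\int|\chi|^2d\nu_A\le4\nu_A(I_l)+16T^{-1/4}.$$
We take the expectation, sum over $A$ and divide by $d_s$. The mean squared distance between the two time averages of $\varrho_s$ is then at most $d_s(4/M+16/n)$. Together with the bound on $\mathcal S(t,\Delta)$, this proves Corollary 1. ∎
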